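\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\DeclareMathOperator{\supp}{supp}

\title{From Minimal Supergraphs to Optimal Algorithms:\\ The Exact Cost of Training a Family of Attention Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Guo merge a family of dense Transformer training tasks by identifying equivalent nodes of their Hasse diagrams. Their criterion states that the result is the smallest common supergraph. It leaves open whether another mask, or another algorithm, trains the same family more cheaply. We determine the optimal cost of every family at every finite depth, allowing sparse, weighted and layer-dependent masks with unmasked diagonal. Cost is the number of evaluations of $\exp$ and $\log$; arithmetic, square roots and branching are free. An explicit layerwise merge computes the gradient of the training loss with $T$ evaluations, where $T$ is read off from the tasks. We prove, unconditionally, that no program uses fewer. For programs of bounded length the bound persists under sufficiently accurate approximation. For dense tasks without repeated tokens, it follows that the Hasse merge is the shortest sequence over all masks once there are three layers, and two layers do not suffice. Causal, Block Two-Stream and Butterfly Attention attain the optimal cost exactly.
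\end{abstract}

\section{Introduction}

A forward pass with a suitable attention mask can train many prediction tasks at once, because the tasks share intermediate states. This paper determines how much work can be shared.

Li and Guo \cite{LG} posed the question in terms of partial orders. They represent a dense task, meaning one with a transitive mask, by a Hasse diagram. Their Minimal Common Supergraph Criterion keeps one node from each class of equivalent nodes and asserts that no common supergraph is smaller. Both the hypothesis and the conclusion are restrictive. The tasks must be dense, and the merged task is compared only with dense tasks that contain a copy of every given diagram. Training requires much less than such a copy: it requires only the gradient of the total loss.

Several lines of work give upper bounds on the cost of shared computation. Systems that share prefixes, such as \cite{DTA}, merge causal tasks along a tree. For graph neural networks, nodes with the same color under color refinement have the same state \cite{Morris,Xu}, and Bollen et al.\ \cite{Bollen} use this to compress a learning problem without changing its loss. Our upper bound is the softmax form of that idea, with distributions in place of multisets, as in probabilistic bisimulation \cite{LS}. The contribution of this paper is the matching lower bound.

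Lower bounds against general algorithms have been proved for particular hard Transformers. For $L$ layers, $H$ heads and $n$ tokens, Saha et al.\ \cite{Saha} obtain $LHn^{2-o(1)}$ at width $\Omega(\log n)$, assuming the Strong Exponential Time Hypothesis. At width $\Omega(n)$ they obtain $LHn^{\omega-o(1)}$ for circuits with $\exp$ and $\log$ gates, if the matrix multiplication exponent $\omega$ exceeds $2$. Lin and Myrisiotis \cite{LM} extend the latter bound to machines that branch. These results do not give the cost of a prescribed mask or of a family of overlapping tasks.

We attach to each layer $\ell$ of a task family a number $N_\ell$ of position types and a number $E_\ell$ of query--key pairs of types. For a network with $H\ge2$ heads, $f$ feed-forward neurons per layer, $V$ output classes and any width $d\ge3$, put
\begin{equation}\label{eq:T}
T=\sum_{\ell=1}^{L}\bigl(HE_\ell+fN_\ell\bigr)+(V-1)N_L .
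\end{equation}
Our main result, Theorem~\ref{thm:main}, is that the least number of evaluations of $\exp$ and $\log$ is exactly $T$ for the gradient and exactly $T+1$ for the loss. This removes the density hypothesis of \cite{LG} and enlarges the class of competitors from common supergraphs to all programs. Theorem~\ref{thm:approx} treats approximate programs. Corollaries~\ref{cor:quotient} and~\ref{cor:dense} return to merged tasks, and strengthen the criterion of \cite{LG} in its own terms of sequence length. As a special case, exact evaluation of an unmasked Transformer needs $LHn(n-1)$ operations already at width $3$, with no complexity assumption. This is a statement about real arithmetic, and does not subsume conditional bounds at finite precision.

The proof shows that the partial derivatives of the loss generate a field of transcendence degree $T$ over the rational functions. Counting non-arithmetic operations by analytic or field-theoretic invariants is a classical idea \cite{SY,GSY}. We use Ax's theorem \cite{Ax}, and we borrow from Fefferman \cite{Fefferman} the idea of identifying a network through its complex poles. Two facts about Transformers have to be established. The scores of different types satisfy no hidden linear relation, even at constant width. Also, no exponential cancels when all tasks are summed into one scalar loss.

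\section{Characterization}\label{sec:char}

This section lists the exponentials of a task family, proves that they are algebraically independent, and shows that the loss determines all of them.

\subsection{Task Families and the Network}

As in \cite{LG}, a token is a word together with its positional encoding. Each distinct token $w$ has its own trainable vector $x_w\in\R^d$. A token may occur many times, within a task or across tasks.

\begin{definition}[Task Family]
A \emph{task} consists of a finite set of positions, a token $\mathcal W(i)$ for each position $i$, a nonempty multiset of labels $(i,v)$ with $v\in\{1,\dots,V\}$, and masks $M^1,\dots,M^L$ with entries in $\R\cup\{-\infty\}$ and finite diagonal. Position $i$ \emph{attends to} $j$ in layer $\ell$ if $M^\ell_{ij}$ is finite. A \emph{family} is a finite collection of tasks. We identify it with their disjoint union, with block-diagonal masks.
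\end{definition}

\begin{definition}[Network and Loss]\label{def:net}
Fix $L\ge1$, $d\ge3$, $H\ge2$, $f\ge0$, $V\ge2$ and a head dimension $d_0\ge1$. Fix $\kappa\ge0$ and write $\hx=x/\sqrt{1+\kappa\|x\|^2}$. Fix $g(s,t)\in\{1,s,st\}$. Starting from $x_i^0=x_{\mathcal W(i)}$, let
\begin{align*}
y_i^\ell&=x_i^{\ell-1}+\sum_{h=1}^H B_{\ell h}\sum_j
 \operatorname{softmax}_j\!\bigl(M^\ell_{ij}+(\hx_i^{\ell-1})^{\top}A_{\ell h}\hx_j^{\ell-1}\bigr)\,\hx_j^{\ell-1},\\
x_i^\ell&=y_i^\ell+\sum_{k=1}^f o_{\ell k}\,
 \frac{g(a_{\ell k}\cdot\hy_i^\ell,\;b_{\ell k}\cdot\hy_i^\ell)}{1+\exp(-a_{\ell k}\cdot\hy_i^\ell)} .
\end{align*}
Here $a_{\ell k},b_{\ell k},o_{\ell k}\in\R^d$. Each head has its own $d_0\times d$ matrices $W_Q,W_K,W_V,W_O$, and $A_{\ell h}=W_Q^\top W_K/\sqrt{d_0}$, $B_{\ell h}=W_O^\top W_V$. With output vectors $U_1,\dots,U_V\in\R^d$, the loss is
\[
\cL(\theta)=\sum_{\text{labels }(i,v)}\Bigl(\log\sum_{v'=1}^V\exp(U_{v'}\cdot\hx_i^L)-U_v\cdot\hx_i^L\Bigr),
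\]
where $\theta\in\R^p$ lists all token vectors and weights.
\end{definition}

The three choices of $g$ give logistic, SiLU and SwiGLU neurons. The case $\kappa=0$ has no normalization, and $\kappa>0$ is RMS normalization up to a constant factor. The map $x\mapsto\hx$ has an invertible differential everywhere. Each of $A_{\ell h}$ and $B_{\ell h}$ can be any matrix of rank at most one. All states are real-analytic functions on $\R^p$.

\subsection{Types and Their Exponentials}

\begin{definition}[Types]\label{def:types}
The \emph{type} of position $i$ at level $\ell$ is given by $t_0(i)=\mathcal W(i)$ and
\[
t_\ell(i)=\bigl(t_{\ell-1}(i),\pi\bigr),\qquad
\pi(u)=\frac{\sum_{j:\,t_{\ell-1}(j)=u}\exp M^\ell_{ij}}{\sum_j\exp M^\ell_{ij}} .
\]
For a type $c=(q,\pi)$ write $c^-=q$ and $\pi_c=\pi$. Let $I_L$ be the set of labeled positions, and let $I_{\ell-1}$ be the set of positions attended to in layer $\ell$ by some member of $I_\ell$. Put
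\[
\cQ_\ell=t_\ell(I_\ell),\qquad
\cE_\ell=\{(c^-,u): c\in\cQ_\ell,\ u\in\supp\pi_c,\ u\ne c^-\}.
\]
Finally let $N_\ell=|\cQ_\ell|$ and $E_\ell=|\cE_\ell|$, and define $T$ by \eqref{eq:T}.
\end{definition}

Since the diagonal is finite, $c^-\in\supp\pi_c$. By construction, $\cQ_{\ell-1}=\bigcup_{c\in\cQ_\ell}\supp\pi_c$.

\begin{lemma}[Type Recursion]\label{lem:rec}
The states $x_i^\ell,y_i^\ell$ depend only on $c=t_\ell(i)$; denote them by $x_c,y_c$. Define the \emph{exponents}
\begin{align*}
s^h_{q,u}&=\hx_q^\top A_{\ell h}(\hx_u-\hx_q) && ((q,u)\in\cE_\ell,\ 1\le h\le H),\\
s^k_c&=-a_{\ell k}\cdot\hy_c && (c\in\cQ_\ell,\ 1\le k\le f),\\
s_{c,v}&=(U_v-U_1)\cdot\hx_c && (c\in\cQ_L,\ 2\le v\le V),
\end{align*}
and let $z=\exp s$ with the same indices, with $z^h_{q,q}=1$. For $c\in\cQ_\ell$ and $q=c^-$,
\begin{gather}
y_c=x_q+\sum_hB_{\ell h}\frac{\sum_u\pi_c(u)z^h_{q,u}\hx_u}{\sum_u\pi_c(u)z^h_{q,u}},\qquad
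x_c=y_c+\sum_ko_{\ell k}\frac{g(a_{\ell k}\cdot\hy_c,\,b_{\ell k}\cdot\hy_c)}{1+z^k_c},\label{eq:rec}\\
\cL=\sum_{c\in\cQ_L}\Bigl(n_c\log\Bigl(1+\sum_{v\ge2}z_{c,v}\Bigr)-\sum_{v\ge2}n_{c,v}s_{c,v}\Bigr).\label{eq:loss}
\end{gather}
Here $n_{c,v}$ counts the labels $(i,v)$ with $t_L(i)=c$, and $n_c=\sum_{v\ge1}n_{c,v}\ge1$.
\end{lemma}

\begin{proof}
Use induction on $\ell$. In each softmax, group the keys by type and subtract the score of the query against itself from every score. In the loss, subtract the first logit from every logit.
\end{proof}

There are $T$ exponents. We also number them $s_1,\dots,s_T$ in order of computation and write $z_m=\exp s_m$. Each $s_m$ is obtained from $\theta,z_1,\dots,z_{m-1}$ by arithmetic and square roots.

\subsection{Linear Independence of the States}

There may be far more types than dimensions, so states can be independent only as functions of $\theta$. We first prove this for a scalar network. Take variables $\xi_w$ for $w\in\cQ_0$, and variables $\rho_\ell,\sigma_\ell,\chi_\ell$ for each layer. For $c\in\cQ_\ell$ with $c^-=q$, define
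\begin{equation}\label{eq:scalar}
\xi_c=\xi_q+\chi_\ell\,\mu_c(\rho_\ell\xi_q+\sigma_\ell),\qquad
\mu_c(t)=\frac{\sum_u\pi_c(u)\xi_ue^{t\xi_u}}{\sum_u\pi_c(u)e^{t\xi_u}} .
\end{equation}

\begin{lemma}[Scalar Independence]\label{lem:scalar}
For each $\ell$, the functions $\xi_c$, $c\in\cQ_\ell$, are linearly independent over $\R$.
\end{lemma}

\begin{proof}
The case $\ell=0$ is clear. Assume the claim for $\ell-1$, and suppose $\sum_c\lambda_c\xi_c=0$. Setting $\chi_\ell=0$ gives
\begin{equation}\label{eq:sumzero}
\sum_{c:\,c^-=q}\lambda_c=0\qquad\text{for each }q\in\cQ_{\ell-1}.
\end{equation}
The nontrivial rational combinations of the $\xi_u$, $u\in\cQ_{\ell-1}$, are countably many nonzero analytic functions. Fix the variables of the earlier layers outside their zero sets. The numbers $\xi_u$ are then linearly independent over $\Q$, and in particular distinct.

Put $G_q=\sum_{c:\,c^-=q}\lambda_c\mu_c$. The coefficient of $\chi_\ell$ gives $\sum_qG_q(\rho\xi_q+\sigma)=0$ for all $\rho,\sigma$. Fix $q$ and apply $\prod_{q'\ne q}(\partial_\rho-\xi_{q'}\partial_\sigma)$. This annihilates the other summands and leaves a nonzero multiple of a derivative of $G_q$. Thus $G_q$ is a polynomial. It is bounded, so it is constant.

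The functions $t\mapsto e^{t\xi_u}$ are algebraically independent over $\R$, because distinct monomials in them have distinct exponential rates. We may therefore replace them by indeterminates $X_u$, and
\[
\sum_{c:\,c^-=q}\lambda_c\,\frac{\sum_u\pi_c(u)\xi_uX_u}{\sum_u\pi_c(u)X_u}
\]
is a constant rational function. The denominators are pairwise nonproportional linear forms, since the $\pi_c$ are distinct probability vectors. If $|\supp\pi_c|\ge2$, the numerator of term $c$ is not a multiple of its denominator. No other term can cancel that pole, so $\lambda_c=0$. At most one term remains, the one with $\supp\pi_c=\{q\}$, and its coefficient vanishes by \eqref{eq:sumzero}.
\end{proof}

Scores are quadratic in the states. To handle products, we run two copies of \eqref{eq:scalar} in two heads.

\begin{lemma}[Independence of Products]\label{lem:tensor}
For each $\ell\ge0$, the matrix-valued functions $\hx_c\hx_{c'}^\top$, $(c,c')\in\cQ_\ell^2$, are linearly independent over $\R$. For $\ell\ge1$ the same holds for $\hy_c\hy_{c'}^\top$.
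\end{lemma}

\begin{proof}
Let $\xi$ and $\xi'$ be two copies of \eqref{eq:scalar} in disjoint sets of variables, and let $\eta>0$. Write $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. Set all $o_{\ell k}=0$, set $B_{\ell h}=0$ for $h>2$, and choose
\begin{gather*}
x_w=\eta(\mathbf e_1+\xi_w\mathbf e_2+\xi'_w\mathbf e_3),\\
A_{\ell1}=\eta^{-2}(\rho_\ell\mathbf e_2+\sigma_\ell\mathbf e_1)\mathbf e_2^\top,\qquad B_{\ell1}=\chi_\ell\mathbf e_2\mathbf e_2^\top,\\
A_{\ell2}=\eta^{-2}(\rho'_\ell\mathbf e_3+\sigma'_\ell\mathbf e_1)\mathbf e_3^\top,\qquad B_{\ell2}=\chi'_\ell\mathbf e_3\mathbf e_3^\top.
\end{gather*}
Then $x_c=y_c$. In the recursion for the rescaled states $x_c/\eta$, the number $\eta$ appears only through the replacement of $\kappa$ by $\kappa\eta^2$. Hence, by induction on $\ell$,
\[
\hx_c/\eta\longrightarrow\mathbf e_1+\xi_c\mathbf e_2+\xi'_c\mathbf e_3\qquad(\eta\to0).
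\]
The $(2,3)$ entry of a relation $\sum\lambda_{cc'}\hx_c\hx_{c'}^\top=0$ therefore gives $\sum\lambda_{cc'}\xi_c\xi'_{c'}=0$. Applying Lemma~\ref{lem:scalar} in each set of variables in turn yields $\lambda=0$.
\end{proof}

Two consequences will be used. First, the functions $\hx_c$ of one level are linearly independent, and so are the $\hy_c$. Second, $\hx_c\hx_{c'}^\top-\hx_{c'}\hx_c^\top\not\equiv0$ for $c\ne c'$. So on a dense open set of parameters, the vectors $\hx_c$ of one level are nonzero and pairwise nonparallel. We call such parameters \emph{generic} for that level.

\subsection{Algebraic Independence of the Exponentials}

A \emph{unit} is a head, a neuron, or an output class $v\ge2$. Its \emph{control} is, respectively, $W_Q$, $a_{\ell k}$ or $U_v-U_1$; here we use $U_1$ and the differences $U_v-U_1$ as coordinates. Units are grouped into sublayers: attention, feed-forward, and finally the output. For a unit $\mathfrak u$, let $\cF_{\mathfrak u}$ be the vector space of analytic functions of $\theta$ that vanish when the control of $\mathfrak u$ is zero, and that do not depend on the control of any other unit in the same or a later sublayer. Every exponent lies in the space of its unit.

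\begin{lemma}[Independence of the Exponents]\label{lem:units}
The sum of the spaces $\cF_{\mathfrak u}$ and the constants is direct. The exponents $s_1,\dots,s_T$ are linearly independent over $\R$ modulo constants.
\end{lemma}

\begin{proof}
Suppose $C+\sum F_{\mathfrak u}=0$ with $F_{\mathfrak u}\in\cF_{\mathfrak u}$. Setting all controls to zero gives $C=0$. If some $F_{\mathfrak u}$ is nonzero, take such a $\mathfrak u$ in the earliest possible sublayer. Set to zero the control of every other $\mathfrak u'$ with $F_{\mathfrak u'}\ne0$. This removes the other terms and leaves $F_{\mathfrak u}$ unchanged, a contradiction.

It remains to exclude a relation within one unit. For a head, letting $A_{\ell h}$ range over rank-one matrices turns a relation into $\sum\lambda_{q,u}\hx_q(\hx_u-\hx_q)^\top=0$. For $q\ne u$ the coefficient of $\hx_q\hx_u^\top$ is $\lambda_{q,u}$, so $\lambda=0$ by Lemma~\ref{lem:tensor}. For a neuron or an output class, varying the control gives $\sum\lambda_c\hy_c=0$ or $\sum\lambda_c\hx_c=0$, and again $\lambda=0$.
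\end{proof}

We use the following case of Ax's theorem \cite[Theorem 3]{Ax}. \emph{If $r_1,\dots,r_n$ are real-analytic on $\R^p$ and linearly independent over $\Q$ modulo constants, then the transcendence degree of $\R(r_1,\dots,r_n,e^{r_1},\dots,e^{r_n})$ over $\R$ is at least $n$ plus the generic rank of the Jacobian of $(r_1,\dots,r_n)$.} The next lemma is a standard consequence, closely related to Risch's structure theorem \cite{Risch}.

\begin{lemma}[Exponential Towers]\label{lem:ax}
Let $r_1,\dots,r_n$ be as in Ax's theorem, and suppose each is algebraic over $\R(\theta,e^{r_1},\dots,e^{r_n})$. Then $e^{r_1},\dots,e^{r_n}$ are algebraically independent over $\R(\theta)$. In particular, $z_1,\dots,z_T$ are algebraically independent over $\R(\theta)$.
\end{lemma}

\begin{proof}
A nontrivial rational relation modulo constants among $r_1,\dots,r_n,\lambda\theta_1,\dots,\lambda\theta_p$ determines the real number $\lambda$. Choose $\lambda\ne0$ outside the resulting countable set. By Ax's theorem, $\R(r,\theta,e^r,e^{\lambda\theta})$ has transcendence degree at least $n+2p$. It is algebraic over $\R(\theta,e^r,e^{\lambda\theta})$, so these $n+2p$ generators are algebraically independent. The last assertion follows from Lemma~\ref{lem:units}.
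\end{proof}

\subsection{Recovering the Exponentials from the Loss}

Independence of the $z_m$ is not yet a lower bound, since a product of many independent exponentials can be computed with one evaluation. We show that nothing of this kind happens in the loss. For $\beta\in\R^T$, run \eqref{eq:rec} and \eqref{eq:loss} with $z_m=\exp(s_m+\beta_m)$, computing each $s_m$ from the perturbed states. Call the result $\cL_\beta(\theta)$.

\begin{lemma}[No Cancellation]\label{lem:sens}
Let $\gamma\in\R^T$, and let $\delta$ denote the derivative with respect to $\beta$ at $\beta=0$ in direction $\gamma$. If $\delta\cL$ is constant in $\theta$, then $\gamma=0$.
\end{lemma}

\begin{proof}
We index $\gamma$ like the exponents, put $\gamma_{c,1}=\gamma^h_{q,q}=0$, and work from the output downward.

\textbf{(1) Output.} Fix generic parameters below the output, and fix $v\ge2$. Set $U_v=\zeta$ and all other output vectors to zero. Then
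\[
\delta\cL=\sum_{c\in\cQ_L}n_c\,
\frac{(\gamma_{c,v}+\zeta\cdot\delta\hx_c)e^{\zeta\cdot\hx_c}+\sum_{v'\ne v}\gamma_{c,v'}}{e^{\zeta\cdot\hx_c}+V-1}
-\sum_{c\in\cQ_L}n_{c,v}\,\zeta\cdot\delta\hx_c .
\]
The right side extends to a meromorphic function of $\zeta\in\mathbb C^d$, which is constant. The denominator of term $c$ vanishes on the parallel hyperplanes $\zeta\cdot\hx_c=\log(V-1)+(2j+1)\pi\sqrt{-1}$, $j\in\mathbb Z$. The vectors $\hx_c$ are pairwise nonparallel, so the other denominators are nonzero on a dense subset of each such hyperplane. The numerator of term $c$ must therefore vanish on all these hyperplanes. On them it equals the affine function
\[
-(V-1)(\gamma_{c,v}+\zeta\cdot\delta\hx_c)+\sum_{v'\ne v}\gamma_{c,v'} .
\]
An affine function vanishing on two distinct parallel hyperplanes is zero. Hence $\delta\hx_c=0$ and $V\gamma_{c,v}=\Gamma_c$, where $\Gamma_c=\sum_{v'}\gamma_{c,v'}$. Summing over $v\ge2$ gives $V\Gamma_c=(V-1)\Gamma_c$, so all $\gamma_{c,v}$ vanish. By continuity, and because normalization has an invertible differential, $\delta x_c\equiv0$ for all $c\in\cQ_L$.

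\textbf{(2) Feed-forward sublayer.} Suppose $\delta x_c\equiv0$ for all $c\in\cQ_\ell$. By \eqref{eq:rec}, $\delta x_c$ is affine in the vectors $o_{\ell k}$. Its constant term gives $\delta y_c\equiv0$. The coefficient of $o_{\ell k}$ then gives
\[
\gamma^k_c\;g(a_{\ell k}\cdot\hy_c,\,b_{\ell k}\cdot\hy_c)\,\frac{z^k_c}{(1+z^k_c)^2}\equiv0 .
\]
Since $\hy_c\not\equiv0$, we get $\gamma^k_c=0$.

\textbf{(3) Attention sublayer.} Let $c\in\cQ_\ell$ and $q=c^-$. The function $\delta y_c\equiv0$ is affine in the matrices $B_{\ell h}$. Hence $\delta x_q\equiv0$, and $\delta$ annihilates the weighted average of each head in \eqref{eq:rec}. Fix a head $h$ and generic parameters below layer $\ell$. The vector $\zeta=A_{\ell h}^\top\hx_q$ ranges over $\R^d$, and $\delta\zeta=0$. The weighted average equals $\nabla_\zeta\log Z$, where
\[
Z=\sum_u\pi_c(u)\exp(\beta^h_{q,u}+\zeta\cdot\hx_u),\qquad \beta^h_{q,q}=0 .
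\]
Thus $\delta Z/Z$ equals a number $C$ independent of $\zeta$. In other words,
\[
\sum_u\pi_c(u)\bigl(\gamma^h_{q,u}-C+\zeta\cdot\delta\hx_u\bigr)e^{\zeta\cdot\hx_u}=0\qquad\text{for all }\zeta .
\]
Exponentials of distinct linear forms are linearly independent over the polynomials. So $\delta\hx_u=0$ and $\gamma^h_{q,u}=C$ for every $u\in\supp\pi_c$. Taking $u=q$ gives $C=0$. As $c$ varies, this covers all of $\cE_\ell$ and $\cQ_{\ell-1}$. As in (1), we obtain $\delta x_u\equiv0$ for all $u\in\cQ_{\ell-1}$.

Repeating (2) and (3) for $\ell=L,\dots,1$ proves $\gamma=0$.
\end{proof}

\begin{theorem}[Transcendence Degree of the Loss]\label{thm:trdeg}
There are multi-indices $\alpha_1,\dots,\alpha_T$, each of order at least one, such that $\partial^{\alpha_1}\cL,\dots,\partial^{\alpha_T}\cL$ are algebraically independent over $\R(\theta)$. These derivatives are algebraic over $\R(\theta,z_1,\dots,z_T)$, and each $z_m$ is algebraic over $\R(\theta,\partial^{\alpha_1}\cL,\dots,\partial^{\alpha_T}\cL)$.
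\end{theorem}

\begin{proof}
Let $\mathcal N$ be the ring of analytic functions of $(\theta,X)\in\R^p\times(0,\infty)^T$ that are algebraic over $\R(\theta,X)$. It is closed under partial differentiation. A nonzero $\Phi\in\mathcal N$ satisfies an equation $\sum_{j=0}^{k}R_j\Phi^j=0$ with polynomials $R_j(\theta,X)$ and $R_0R_k\ne0$. By Lemma~\ref{lem:ax}, $R_0$ and $R_k$ remain nonzero after the substitution $X=z(\theta)$. Consequently,
\begin{equation}\label{eq:transfer}
\Phi(\theta,z(\theta))\text{ is not identically zero, and is algebraic over }\R(\theta,z).
\end{equation}

Replacing each $z_m$ by the free variable $X_m$ in \eqref{eq:rec} turns $s_m$ into a function $S_m\in\mathcal N$ of $\theta,X_1,\dots,X_{m-1}$. The perturbed exponentials satisfy $z_m(\theta,\beta)=\exp(S_m(\theta,z(\theta,\beta))+\beta_m)$. By the chain rule and induction on $m$, each $\partial z_m/\partial\theta_i$ is an element of $\mathcal N$, independent of $\beta$, evaluated at $(\theta,z(\theta,\beta))$. One differentiation removes the logarithms in \eqref{eq:loss}. So for every $|\alpha|\ge1$ there is $P_\alpha\in\mathcal N$ with
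\[
\partial^\alpha\cL_\beta(\theta)=P_\alpha(\theta,z(\theta,\beta))\qquad\text{for all }\theta,\beta .
\]

Fix any $\theta_0$. The vectors $\nabla_\beta\,\partial^\alpha\cL_\beta(\theta_0)|_{\beta=0}$, $|\alpha|\ge1$, span $\R^T$. Indeed, if $\gamma$ is orthogonal to all of them, then the analytic function $\delta\cL$ is constant, and $\gamma=0$ by Lemma~\ref{lem:sens}. Choose $\alpha_1,\dots,\alpha_T$ giving a basis, and put $P=(P_{\alpha_1},\dots,P_{\alpha_T})$. By the chain rule, $\partial P/\partial X$ is invertible at $(\theta_0,z(\theta_0))$. Hence the image of $(\theta,X)\mapsto(\theta,P(\theta,X))$ contains an open set.

For any nonzero polynomial $R$, the function $\Phi=R(\theta,P)\in\mathcal N$ is therefore nonzero. By \eqref{eq:transfer}, $R(\theta,\partial^{\alpha_1}\cL,\dots,\partial^{\alpha_T}\cL)\not\equiv0$. This is the asserted independence. Again by \eqref{eq:transfer}, the derivatives are algebraic over $\R(\theta,z)$. That field has transcendence degree $T$ over $\R(\theta)$, which gives the last assertion.
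\end{proof}

\section{Construction}\label{sec:constr}

We now show that the type recursion is an optimal algorithm. We then specialize to algorithms that consist of one pass over one merged sequence.

\subsection{Optimality Among All Programs}

\begin{definition}[Program]
A \emph{program} is a computation tree with input $\theta\in\R^p$. A \emph{step} loads a real constant, applies one of $+,-,\times,\div,\sqrt{\cdot},\exp,\log$ to available values, or branches on the sign of an available value. A leaf outputs a list of available values. A step applying $\exp$ or $\log$ is a \emph{call}. The tree may be infinite and may depend arbitrarily on the task family. It must halt, with all operations defined, on every input under consideration.
\end{definition}

Programs include the extended arithmetic circuits of \cite{Saha}. We remove branching in the usual way, by restricting to an open set on which the path is fixed (compare \cite{LM}).

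We use the fact that the structure $\R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition \cite{DM}. Sets and functions given by first-order formulas in the operations above are \emph{definable} in it. The consequences we need are the following; see also \cite{vdD}.
\begin{itemize}
\item Given finitely many definable sets and functions, there is a finite partition into connected cells that respects the sets and on which the functions are analytic.
\item A definable set with empty interior is nowhere dense and has measure zero.
\item A definable function of $t>0$ has a limit in $[-\infty,\infty]$ as $t\to0$.
\item A definable family of nonempty sets has a definable choice function.
\end{itemize}

\begin{theorem}[Optimal Merging]\label{thm:main}
Consider any task family, any network as in Definition~\ref{def:net}, and any open ball $\cU\subseteq\R^p$.
\begin{enumerate}
\item The type recursion computes $\nabla\cL$ with $T$ calls, and $\cL$ with $T+1$ calls.
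\item Every program that computes $\nabla\cL$ on $\cU$ makes at least $T$ calls on almost every input in $\cU$.
\item Every program that computes $\cL$ on $\cU$ makes at least $T+1$ calls on almost every input in $\cU$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(1)} Evaluate each $z_m$ once. Differentiating \eqref{eq:rec} and \eqref{eq:loss} by the chain rule requires no further call. The logarithms in \eqref{eq:loss} combine into the single logarithm of
\[
\Pi=\prod_{c\in\cQ_L}\Bigl(1+\sum_{v\ge2}z_{c,v}\Bigr)^{n_c}.
\]

\textbf{(2)} There are countably many finite paths, and the inputs following each form a definable set. So, up to a null set, $\cU$ is a union of connected open cells on each of which the path is fixed and all computed values are analytic. Take such a cell, whose path makes $k$ calls. Let $K$ be the field of functions on the cell generated over $\R(\theta)$ by all computed values. Only a call can raise the transcendence degree, so $K$ has transcendence degree at most $k$ over $\R(\theta)$.

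By induction along the path, $K$ is closed under each $\partial=\partial/\partial\theta_i$. This uses the rules of arithmetic together with
\begin{equation}\label{eq:rules}
\partial e^r=e^r\partial r,\qquad\partial\log r=\partial r/r,\qquad\partial\sqrt r=\partial r/(2\sqrt r),
\end{equation}
where a square root that vanishes identically has derivative zero. Since $K$ contains the coordinates of $\nabla\cL$, it contains the $T$ independent derivatives of Theorem~\ref{thm:trdeg}. By analyticity they remain independent on the cell. Hence $k\ge T$.

\textbf{(3)} Now $K$ contains $\cL$ as well as those derivatives, so it suffices to show that $\cL$ is transcendental over $\R(\theta,z)$. Suppose not. Then $\log\Pi$ is algebraic over $\R(\theta,z)$ by \eqref{eq:loss}, and its exponential $\Pi$ lies in that field. By Lemma~\ref{lem:ax}, the functions $s_1,\dots,s_T,\log\Pi$ are linearly dependent over $\Q$ modulo constants. By Lemma~\ref{lem:units}, the relation involves $\log\Pi$. So a positive power of $\Pi$ is a constant times a Laurent monomial in $z$. This is impossible, because the $z_m$ are algebraically independent and every positive power of $\Pi$ has at least two terms.
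\end{proof}

The loss can be computed from the final states of the labeled positions with $(V-1)N_L+1$ calls. Hence those states alone require exactly $\sum_\ell(HE_\ell+fN_\ell)$ calls. For one unmasked, fully labeled task with $n$ distinct tokens, this is $LHn(n-1)+Lfn$.

\subsection{Stability Under Approximation}

Long polynomials approximate $\cL$ with no calls at all, so a statement about approximation must bound the total length. Under any such bound, the lower bound survives.

\begin{theorem}[Approximate Programs]\label{thm:approx}
In the setting of Theorem~\ref{thm:main}, for every $S$ there is $\varepsilon>0$ with the following property. If a program takes at most $S$ steps and makes fewer than $T$ calls on each input in $\cU$, then it approximates neither $\cL$ nor $\nabla\cL$ to within $\varepsilon$ uniformly on $\cU$.
\end{theorem}

\begin{proof}
Suppose the claim fails for $\cL$. Apart from their vectors $\mathbf c$ of constants, there are finitely many trees of depth at most $S$. So one tree attains arbitrarily small errors. Definable choice gives a definable curve $\mathbf c(t)$, $0<t<1$, such that the program with constants $\mathbf c(t)$ makes fewer than $T$ calls on $\cU$ and its output $F(\theta,t)$ satisfies $|F-\cL|<t$ there.

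Take a cell decomposition of $\cU\times(0,1)$ with $t$ as last coordinate, and consider the lowest open cell over an open base cell. It contains a set $\mathcal B\times(0,t_0)$, with $\mathcal B$ an open box. We may thus assume that on this set the path is fixed and each computed value is analytic and of constant sign.

\textbf{(1) Derivatives converge on a smaller box.} Let $G$ be definable and analytic on $\mathcal B\times(0,t_0)$, with $G\to0$ pointwise as $t\to0$. The limit of $\partial G/\partial\theta_i$ exists in $[-\infty,\infty]$ at each $\theta$. The definable set where it is nonzero is covered by the countably many definable sets
\[
\{\theta\in\mathcal B:\ \pm\,\partial G/\partial\theta_i>1/j\ \text{ for all }0<t<\min(t_0,1/j)\}.
\]
None of them has interior, since integration along a segment in direction $i$ would contradict $G\to0$. So the covered set is null and, being definable, nowhere dense. Hence $\partial G/\partial\theta_i\to0$ on a smaller box. Starting from $G=F-\cL$ and shrinking finitely often, we obtain $\partial^{\alpha_j}F\to\partial^{\alpha_j}\cL$ on a box for all $j=1,\dots,T$.

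\textbf{(2) They satisfy relations of bounded degree.} Let $\mathbf r\in\R^k$, $k<T$, list the results of the calls on the path. By \eqref{eq:rules} there is a fixed semialgebraic partial map $\Psi$ with
\[
(\partial^{\alpha_1}F,\dots,\partial^{\alpha_T}F)=\Psi(\theta,\mathbf c(t),\mathbf r).
\]
Letting $\theta$ and $\mathbf r$ vary freely, the sets $Y_{\mathbf c}=\{(\theta,\Psi(\theta,\mathbf c,\mathbf r))\}\subseteq\R^{p+T}$ form a semialgebraic family. Each has dimension at most $p+k$, and so has empty interior. Describe the family by sign conditions on finitely many polynomials. Let $R_{\mathbf c}$ be the product of those that do not vanish identically at the parameter $\mathbf c$. A point of $Y_{\mathbf c}$ with $R_{\mathbf c}\ne0$ would be an interior point. Hence $R_{\mathbf c}$ is a nonzero polynomial that vanishes on $Y_{\mathbf c}$, and its degree is bounded independently of $\mathbf c$.

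Normalize the coefficient vector of $R_{\mathbf c(t)}$ to length one, and take a convergent subsequence as $t\to0$. By (1), the limit $R\ne0$ satisfies $R(\theta,\partial^{\alpha_1}\cL,\dots,\partial^{\alpha_T}\cL)=0$ on a box. This contradicts Theorem~\ref{thm:trdeg}.

For $\nabla\cL$, write each $\partial^{\alpha_j}\cL$ as a derivative of one coordinate of $\nabla\cL$, and apply the same argument to the corresponding outputs.
\end{proof}

Taking $S=T-1$ shows that below some positive error, every program needs at least $T$ steps in the worst case. We do not obtain an explicit value for this error. At moderate precision, attention with bounded entries does admit subquadratic algorithms \cite{AS}.

\subsection{Optimality Among All Merged Tasks}

\begin{definition}[Realization]
A \emph{realization} of a family is a single labeled sequence which, run through the same network, has loss gradient $\nabla\cL$ for all $\theta$. Its input vectors may be arbitrary polynomial functions of the token vectors. Its masks have entries in $\R\cup\{-\infty\}$ and may differ between layers and between heads. Each row must have a finite entry, not necessarily on the diagonal.
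\end{definition}

Every merged task in the sense of \cite{LG}, with the labels carried over, is a realization. A realization need not be dense, and need not contain a copy of any task.

\begin{theorem}[Size of a Realization]\label{thm:real}
Let a realization have $N$ positions, and let $1\le\ell\le L$. The mask of each head in layer $\ell$ has at least $N+E_\ell$ finite entries. If $f\ge1$, then $N\ge N_\ell$.
\end{theorem}

\begin{proof}
List the exponents of the realization, subtracting one unmasked score from the others in each row, and subtracting the first logit at the output. Finite mask entries are treated as constant factors in front of the exponentials. A head with $J$ finite entries contributes $J-N$ exponents, and a neuron contributes $N$. Each exponent lies in the space $\cF_{\mathfrak u}$ of its unit.

Choose among them a basis $r_1,\dots,r_n$ of their $\Q$-span modulo constants, and put $K=\R(\theta,e^{r_1},\dots,e^{r_n})$. All exponentials of the realization are algebraic over $K$. So are its states, its exponents and, by \eqref{eq:rules}, all derivatives of its loss of positive order. By Theorem~\ref{thm:trdeg}, every $z_m$ is algebraic over $K$, and hence so is every $s_m$.

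If $r_1,\dots,r_n,s_m$ were linearly independent over $\Q$ modulo constants, Lemma~\ref{lem:ax} would make $z_m$ transcendental over $K$. So $s_m$ is a linear combination of the $r_j$ and a constant. By the directness in Lemma~\ref{lem:units}, it is a combination of exponents of the realization from its own unit. The $s_m$ are linearly independent, so comparing dimensions gives $J-N\ge E_\ell$ for a head and $N\ge N_\ell$ for a neuron.
\end{proof}

For the rest of this section, suppose each task uses the same mask $M$ in all layers, so that types are defined for all $\ell\ge0$. Discard positions that cannot influence a label at any depth. Let $D$ be the least integer such that every position is reached from a labeled position by at most $D$ steps of attention. Let $r$ be the least level at which $t_r$ and $t_{r+1}$ induce the same partition of the positions. By Definition~\ref{def:types}, all later levels induce this partition too.

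\begin{definition}[Quotient Task]
The task $\tau^*$ has one position for each class of this partition, carrying the common token and all labels of the class. Its mask is $M^*_{cc'}=\log\sum_{j\in c'}\exp M_{ij}$, where $i$ is a chosen member of $c$. Let $N^*$ be its length and $E^*$ its number of finite off-diagonal entries.
\end{definition}

\begin{corollary}[Arbitrary Masks]\label{cor:quotient}
Let $f\ge1$. The task $\tau^*$ is a realization at every depth.
\begin{enumerate}
\item If $L\ge\max(r,1)+D$, no realization is shorter.
\item If $L>r+D$, every realization with a single mask has at least $N^*+E^*$ finite entries. Moreover, an ordinary pass over $\tau^*$ computes $\nabla\cL$ with at most $L/(L-r-D)$ times the optimal number of calls.
\end{enumerate}
\end{corollary}

\begin{proof}
All members of a class induce the same distribution on classes. By induction on layers, each position of $\tau^*$ has the same state as the members of its class, so the losses agree.

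For $\ell\le L-D$, the set $I_\ell$ contains every position. For such $\ell$ we have $N_\ell=N^*$ if $\ell\ge r$, and $E_\ell=E^*$ if $\ell\ge r+1$. Theorem~\ref{thm:real} gives the bounds on length and entries. Finally, $T\ge(L-r-D)(HE^*+fN^*)+(V-1)N_L$. A pass over $\tau^*$, with each softmax normalized as in Lemma~\ref{lem:rec}, makes $L(HE^*+fN^*)+(V-1)N_L$ calls.
\end{proof}

A task is \emph{dense} if its mask has entries in $\{0,-\infty\}$ and attention is transitive. Let ${\downarrow}i$ be the set of positions to which $i$ attends, preordered by attention. In \cite{LG}, a node is a class of mutually attending positions. Two nodes are equivalent if their down-sets are isomorphic by a map that preserves inputs, and the minimal merged task keeps one node from each equivalence class.

\begin{corollary}[Dense Masks]\label{cor:dense}
Let $f\ge1$. Suppose all tasks are dense and no set ${\downarrow}i$ contains a token twice. Then $\tau^*$ is the minimal merged task of \cite{LG}. For $L\ge3$ it is a shortest realization. For $L\ge4$ it also has the fewest finite entries among realizations with a single mask, and it is within a factor $L/(L-3)$ of the optimal program.
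\end{corollary}

\begin{proof}
The type $t_1(j)$ records the token of $j$ and the set of tokens in ${\downarrow}j$. Therefore $t_2(i)$ records the token of $i$ together with ${\downarrow}i$ as a preordered set of tokens. Conversely, ${\downarrow}i$ is closed under attention, so these data determine $t_\ell(i)$ for all $\ell$. Hence $r\le2$, and two positions are in the same class exactly when they have the same token and lie in equivalent nodes.

Each class meets ${\downarrow}i$ at most once. So $M^*$ has entries in $\{0,-\infty\}$ and gives the order of the merged Hasse diagram. Transitivity gives $D\le1$, and Corollary~\ref{cor:quotient} applies.
\end{proof}

The threshold of three layers is sharp. Take the causal tasks $(a,b,c,t)$ and $(b,a,c,t')$, each labeled at its last position. The Hasse merge has eight positions. The two copies of $c$ agree after one layer, so for $L\le2$ we may delete the second copy and let $t'$ attend to the first. This realization has seven positions.

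Some hypothesis on repeated tokens is also needed for the criterion of \cite{LG} itself. Suppose two incomparable positions with the same token lie below a third position. They are equivalent, and identifying them leaves no node whose down-set has three nodes, so the result is not a common supergraph. The task $\tau^*$ records the multiplicity as the mask entry $\log2$. Theorem~\ref{thm:main} and Corollary~\ref{cor:quotient} need no such hypothesis.

\section{Case Studies}

By Theorem~\ref{thm:main}, finding the optimal cost of a family reduces to counting types. We do this for the three families of \cite{LG} and for two further bidirectional families. Throughout, $w_1,\dots,w_n$ are distinct tokens. The placeholders $w'_1,\dots,w'_n$ are further distinct tokens with their own vectors.

\subsection{Causal Attention}

Task $k$, for $1\le k<n$, reads $w_1,\dots,w_k$ under the causal mask and is labeled at position $k$. At each level the type of a position is determined by its index, and each index is labeled in some task. Hence, for all $\ell$,
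\[
N_\ell=n-1,\qquad E_\ell=\binom{n-1}{2}.
\]

\subsection{Block Two-Stream Attention}

Task $k$, for $1\le k\le m$, reads $k$ content blocks of size $b$ followed by one labeled block of placeholders, under the block-causal mask. Types again correspond to tokens. A token in content block $k$ attends to $kb-1$ others, and a placeholder of task $k$ attends to $(k+1)b-1$ others. Summing gives
\[
N_\ell=2mb,\quad E_\ell=b^2m(m+2)-2mb\quad(\ell<L),\qquad
N_L=mb,\quad E_L=\tfrac12b^2m(m+3)-mb .
\]

\subsection{Butterfly Attention}

Let $n\ge2$. Task $k$ replaces $w_k$ by $w'_k$ and is labeled there. A position left of $k$ attends to its prefix, a position right of $k$ attends to its suffix, and position $k$ attends to everything. From level one on there are $n-1$ prefix types, $n-1$ suffix types and $n$ central types. Their rows contribute $\binom{n-1}2$, $\binom{n-1}2$ and $n(n-1)$ pairs, which are already distinct as pairs of tokens. Hence
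\[
N_\ell=3n-2,\quad E_\ell=2(n-1)^2\quad(1\le\ell<L),\qquad N_L=n,\quad E_L=n(n-1).
\]

\subsection{Fully Bidirectional Leave-One-Out Prediction}

Keep the inputs and labels of the Butterfly family, but let all positions of a task attend to one another. The loss is the negative pseudo-log-likelihood, which is normally computed with one pass per position \cite{Salazar}. Let $n\ge3$ and $L\ge2$.

In the first layer the pairs are $(w_i,w_j)$, $(w_i,w'_j)$ and $(w'_i,w_j)$ with $i\ne j$, so $E_1=3n(n-1)$. From level one on, a type determines both its task and its index. Thus $E_\ell=n^2(n-1)$ for $1<\ell<L$, and $E_L=n(n-1)$. Altogether,
\[
\sum_\ell E_\ell=n(n-1)\bigl(4+(L-2)n\bigr).
\]
The optimal number of calls is quadratic in $n$ for two layers and cubic from three layers on. At those depths no exact algorithm can close the gap of order $n$ between this objective and Butterfly Attention.

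\subsection{Sliding-Window Leave-One-Out Prediction}

For an example that is not dense, keep the same inputs and labels and place the positions on a cycle. Let each attend to those within distance $R\ge1$, and assume $n>2LR$. Position $i$ of task $k$ lies in $I_\ell$ exactly when its distance from $k$ is at most $(L-\ell)R$. If that distance is at most $\ell R$, its type involves $w'_k$ and determines $(k,i)$. Otherwise its type depends only on $i$. Hence
\[
N_\ell=n\bigl(2R\min(\ell,L-\ell)+1\bigr)+n\cdot\mathbf 1_{2\ell<L}.
\]
Each row has $2R$ off-diagonal keys of distinct types. Counting first only the queries whose type at level $\ell-1$ determines $(k,i)$, and then all of $\cQ_\ell$, gives
\[
2Rn\bigl(2R\min(\ell-1,L-\ell)+1\bigr)\le E_\ell\le2RN_\ell .
\]
So $\sum_\ell E_\ell=nR^2L^2(1+O(1/L))$. Running the tasks separately and computing only the rows in $I_\ell$ uses $2nR^2L^2(1+O(1/L))$ pairs. Sharing therefore saves an asymptotic factor of two, and no more.

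\subsection{Section Summary}

In the first three families, $N_\ell$ and $E_\ell$ equal the numbers of rows and finite off-diagonal entries of the merged mask of \cite{LG}, with the unlabeled rows omitted in the last layer. With that omission, and with each softmax normalized as in Lemma~\ref{lem:rec}, all three designs make exactly the optimal number of calls at every depth. In the last two families the optimum merges different positions in different layers.

\section{Conclusion}

We determined the exact number of exponentials and logarithms needed to compute the gradient of a family of attention tasks. Merging positions of equal type, layer by layer, attains it. The minimal common supergraph is the dense case of the stable form of this merge. Without repeated tokens and from three layers on, it remains the shortest sequence when competitors are required only to produce the same gradient.

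The results assume at least two heads, unmasked diagonals in the given tasks, and an independent vector for each token. They count calls exactly, and they bound other arithmetic from below only through that count. Two questions remain open:
\begin{enumerate}
\item Tied additive embeddings and rotary position encodings create further relations among scores. What replaces \eqref{eq:T} for these architectures?
\item How large can $\varepsilon$ be in Theorem~\ref{thm:approx}? An explicit bound would identify the precision at which approximate merging starts to beat exact merging.
\end{enumerate}

\end{document}
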